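\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\rk}{\operatorname{rk}}
\newtheorem{thm}{Theorem}[section]
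\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document} \sloppy

\title{Linear Network Coding for Multiple Groupcast Sessions: Conditions for Exact Alignment in the Presence of Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear network coding for $K$ sources on a directed acyclic graph with source--destination mincuts at most one, where every destination demands $L$ messages and sees interference. Das, Banerjee and Vishwanath achieve rate $1/(L+d+1)$ per source under checkable constraints, where $d$ is a penalty for the cycles of the interference graph. We remove this penalty. For any interference graph, under constraints checkable in randomized polynomial time, rate $1/(L+1)$ is achieved in $L+1$ transmissions over every large prime field. On some networks this raises the guarantee from $1/K$ to the capacity. We then assume that the interference graph is connected, that every source is demanded, and that the network uses scalar linear codes that null no transfer function. In this setting we characterize when $1/(L+1)$ can be approached, allowing any block length and nonlinear encoders and decoders. In large characteristic it can be approached only if a finite linear scheme attains it. Deciding this exact condition is NP-hard.
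\end{abstract}

\section{Introduction}
Linear network coding (LNC) achieves the capacity of a single multicast session \cite{li,km}. With several sessions, even deciding whether a scalar linear solution exists is NP-hard \cite{lehman}. It is therefore useful to have rate guarantees that hold under conditions one can test efficiently.

Das, Banerjee and Vishwanath \cite{dbv} gave such a guarantee for groupcast sessions, in which each destination demands $L$ of the $K$ source messages. They use precoding-based network alignment (PBNA), and they record which sources disturb which destinations in an \emph{interference graph}. If this graph is a forest and certain determinants are nonzero, they achieve rate $\frac1{L+1}$. Otherwise they break all its cycles by letting each destination decode up to $d$ unwanted messages, and the rate becomes $\frac1{L+d+1}$. For dense interference graphs this can be $\frac1K$, the rate of time sharing.

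In this paper the cycles are kept. Each cycle carries a ratio of transfer functions, and it obstructs alignment only if this ratio changes between transmissions. Since the coding coefficients are ours to choose, we can hold all these ratios fixed. The difficulty is that the transfer functions of a network are algebraically dependent, so fixing the ratios may also force the desired signals into the interference. We determine when this can be avoided.

\textbf{Related Work:} PBNA adapts the alignment scheme of \cite{cj} to networks. It was introduced for three unicast sessions in \cite{das10,rama}, and its feasibility for three sessions with generic coefficients is characterized in \cite{meng,han}. For wireless channels with independent gains and general demands, $\frac1{L+1}$ degrees of freedom per source are achievable asymptotically \cite{ke}. The idea of aligning exactly over matched channel states comes from ergodic alignment \cite{nazer}, and alignment through the choice of coefficients inside a network is discussed in \cite{rama}. Samadi et al.\ \cite{samadi} give matching conditions for general demands, including the constancy of cycle ratios that we start from. These works do not decide whether a general groupcast network can produce the required states. Our converse is closest to that of G\"ul et al.\ \cite{gul}, who build on the use of additive combinatorics in \cite{etkin}. They show by entropy sumset inequalities that an algebraic condition is necessary for half a degree of freedom per user, for almost all constant unicast channels. Here the channel varies with time and its states are chosen by the designer, so exceptional states cannot be discarded.

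\textbf{Main Results:} We work in the model of \cite{dbv}, with mincuts at most one and interference at every destination.
\begin{itemize}
\item Under a linear independence constraint (C), PBNA achieves rate $\frac1{L+1}$ in $L+1$ transmissions over every large prime field, for any interference graph (Theorem~\ref{thm:main}). In large characteristic, this result and Corollary~\ref{cor:extra} contain both achievability theorems of \cite{dbv}. The gain can be a factor $\frac K{L+1}$, and (C) implies no higher rate (Theorem~\ref{thm:example}).
\item A randomized polynomial-time algorithm tests (C). When (C) holds, it also constructs a vector linear code of the same rate and length (Theorem~\ref{thm:alg}).
\item Suppose that the interference graph is connected, every source is demanded, and the scalar coding coefficients null no transfer function. We give a necessary and sufficient condition for approaching $\frac1{L+1}$ with arbitrary encoders and decoders. In large characteristic, this rate is either attained by PBNA or missed by a fixed gap (Theorem~\ref{thm:exact}).
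\item Distinguishing these two cases is NP-hard (Theorem~\ref{thm:hard}). Hence no efficiently checkable constraint is also necessary, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{itemize}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:conclusion} lists what remains open.

\section{System Model and Preliminaries}\label{sec:model}
{\em Notation:} $\bF_q$ is the field with $q$ elements, $\bar F$ is an algebraic closure of a field $F$, and $\otimes$ between vectors is the Kronecker product. Entropies over $\bF_q$ are in base $q$. The restriction of a vector $\vx$ to a set $Q$ of coordinates is $\vx_Q$. The threshold in ``sufficiently large prime'' may depend on the network.

\textbf{System Model:} A directed acyclic graph $\cG$ with unit-capacity links has sources $S_1,\dots,S_K$ and destinations $D_1,\dots,D_M$. In each transmission, a source emits one symbol and a destination receives one symbol. Destination $D_i$ demands the sources indexed by $\cA_i$, where $|\cA_i|=L\ge1$. Under scalar LNC with coefficient vector $\xi$, it receives $\sum_jm_{ij}(\xi)x_j$ when each $S_j$ sends $x_j$. The transfer function $m_{ij}\in\bZ[\xi]$ is the sum, over the paths from $S_j$ to $D_i$, of the products of their coefficients \cite{km}. The set of interferers $\cB_i=\{j\notin\cA_i:m_{ij}\not\equiv0\}$ is assumed nonempty for every $i$.

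Let $m$ be the product of all $m_{ij}\not\equiv0$. An assignment of $\xi$ in a field is \emph{regular} if $m(\xi)\ne0$. The codes of \cite{dbv} use regular assignments. A \emph{regular scheme} of length $n$ and rate $R$ over $\bF_q$ consists of regular assignments $\xi^{(1)},\dots,\xi^{(n)}$, one per transmission, and arbitrary encoding and decoding maps at the sources and destinations. The messages are independent and uniform, with $q^{nR}$ values each.

\textbf{Interference Alignment:} Let $\mM_{ij}$ be the diagonal matrix with entries $m_{ij}(\xi^{(k)})$. A \emph{PBNA scheme} of rate $a/n$ is a regular scheme in which $S_j$ precodes with an $n\times a$ matrix $\mV_j$, and
\begin{equation}\label{eq:align}
\dim\cU_i=La,\qquad \cU_i\cap\cW_i=\{0\}\qquad\text{for all }i.
\end{equation}
Here $\cU_i$ and $\cW_i$ are spanned by the columns of the $\mM_{ij}\mV_j$ with $j\in\cA_i$ and with $j\in\cB_i$, respectively. These are the decodability conditions of \cite{dbv}; we do not prescribe $\dim\cW_i$. At rate $\frac1{L+1}$, all our PBNA constructions have $\dim\cW_i=a$.

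\textbf{Interference Graph:} The bipartite graph $\cH$ of \cite{dbv} joins $S_j$ to a node $\cW_i$ whenever $j\in\cB_i$. Fix a spanning tree and a root in each component of $\cH$, and give each root a new variable. Let $\theta$ be the vector of these variables, and put $\delta=(\xi,\theta)$. An assignment of $\delta$ is regular if $\xi$ is regular and no entry of $\theta$ is zero.

Label $S_j$ by a rational function $u_j$ and $\cW_i$ by a rational function $v_i$, so that each root is labeled by its variable and $m_{ij}u_j=v_i$ on every tree edge. The $u_j$ are the precoders that \cite{dbv} uses for forests. Define the \emph{normalized gains}
\[
g_{ij}=m_{ij}u_j/v_i .
\]
They equal $1$ on tree edges. The gains on the other edges of $\cH$ are the \emph{cycle functions} $t=(t_1,\dots,t_r)$, which do not involve $\theta$. For each destination put
\[
G_i=(G_{i0},\dots,G_{iL})=(1,\ g_{ij}:j\in\cA_i).
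\]
Let $\bK$ be the field of elements of $\bQ(\delta)$ that are algebraic over $\bQ(t)$. Our constraint on the network is the following.
\begin{quote}
\textbf{(C)} For every $i$, the entries of $G_i$ are linearly independent over $\bK$.
\end{quote}
Some constraint is needed: if all $K$ messages are demanded and must cross one link, no rate above $\frac1K$ is possible.

\section{Results for Achievable Rates}\label{sec:results}
We begin with the network form of the matching principle of \cite{nazer,samadi}. It holds in every characteristic.

\begin{lem}\label{lem:match}
Let $\delta^{(1)},\dots,\delta^{(n)}$ be regular assignments over $\bF_q$ at which $t$ takes the same value. If, for every $i$, the matrix with rows $G_i(\delta^{(k)})$ has full column rank, then PBNA achieves rate $\frac1n$ in $n$ transmissions.
\end{lem}
\begin{proof}
Let $\mV_j$ be the column $(u_j(\delta^{(k)}))_k$, and let $D_i$ divide its $k$th symbol by $v_i(\delta^{(k)})$. The symbol of $S_j$ then arrives along $(g_{ij}(\delta^{(k)}))_k$. For $j\in\cB_i$ this is a multiple of the all-ones column. The rank assumption now gives \eqref{eq:align}.
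\end{proof}

The next theorem finds such assignments on a curve along which $t$ is constant.

\begin{thm}\label{thm:main}
Suppose that (C) holds, with $\cH$ arbitrary. Then, for every sufficiently large prime $p$, PBNA over $\bF_p$ achieves rate $\frac1{L+1}$ per source in $L+1$ transmissions.
\end{thm}
\begin{proof}
\emph{Step 1: Wronskians.} Let $\rho$ be the rank of the Jacobian of $t$. In characteristic zero, this is the transcendence degree of $\bQ(t)$. After reordering, write $t'=(t_1,\dots,t_\rho)$ and $\delta=(x,y)$, so that the $\rho\times\rho$ matrix $\mJ=\partial t'/\partial x$ is nonsingular. Then $(t',y)$ is a transcendence basis of $\bQ(\delta)$.

Put $y^{\langle0\rangle}=y$, and adjoin new vectors of variables $y^{\langle1\rangle},y^{\langle2\rangle},\dots$ of the same length. The resulting field has a unique derivation $\cD$ with
\[
\cD t'=0,\qquad \cD y^{\langle h\rangle}=y^{\langle h+1\rangle}\quad(h\ge0).
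\]
Its field of constants is $\bK$. Indeed, elements of $\bK$ are algebraic over $\bQ(t')$, so they are constants. Conversely, let $\cD f=0$. If $f$ involved some $y^{\langle h\rangle}$ with $h\ge1$, then for the largest such $h$, $\cD f$ would be a nonconstant affine function of $y^{\langle h+1\rangle}$. So $f\in\bQ(\delta)$. Now $\cD f$ is linear in $y^{\langle1\rangle}$, and its coefficients are the $y$-derivatives of $f$ in the coordinates $(t',y)$. They all vanish, so $f$ is algebraic over $\bQ(t')$ by the Jacobian criterion.

Elements of a differential field are linearly independent over the constants if and only if their Wronskian is nonzero \cite[Ch.~1]{vdps}. Hence (C) is equivalent to
\begin{equation}\label{eq:wronski}
\det\big[\cD^kG_{ih}\big]_{k,h=0}^L\ne0\qquad\text{for all }i.
\end{equation}

\emph{Step 2: Power series.} Take a regular rational point $\delta_0=(x_0,y_0)$ with $\det\mJ(\delta_0)\ne0$, and rational vectors $b=(b_1,\dots,b_L)$. Put $y(z)=y_0+\sum_{h=1}^Lb_hz^h$. There is a unique power series $x(z)=\sum_{h\ge0}x_hz^h$ such that $\delta(z)=(x(z),y(z))$ satisfies $t'(\delta(z))=t'(\delta_0)$. For $h\ge1$, its coefficients are given by
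\begin{equation}\label{eq:lift}
\mJ(\delta_0)\,x_h=-[z^h]\;t'\Big(\sum_{k<h}x_kz^k,\ y(z)\Big),
\end{equation}
where $[z^h]$ extracts the coefficient of $z^h$.

Consider the $\bQ$-algebra generated by $\delta$, the $y^{\langle h\rangle}$, and the inverses of $m$, of $\det\mJ$ and of the entries of $\theta$. It is closed under $\cD$, because $\mJ\,\cD x=-(\partial t'/\partial y)\,y^{\langle1\rangle}$. The series $x(z)$ obeys the same differential equation. Therefore the substitution $\delta\mapsto\delta(z)$, $y^{\langle h\rangle}\mapsto d^hy(z)/dz^h$ turns $\cD$ into $d/dz$ on this algebra. Since $\cD t=0$, we get
\begin{equation}\label{eq:const}
t(\delta(z))=t(\delta_0).
\end{equation}
Let $\mC_i$ be the matrix with entries $[z^k]\,G_{ih}(\delta(z))$ for $0\le k,h\le L$. Then $\det\mC_i\cdot\prod_{k=0}^Lk!$ is the determinant in \eqref{eq:wronski}, evaluated at $\delta=\delta_0$ and $y^{\langle h\rangle}=h!\,b_h$. So (C) holds if and only if every $\det\mC_i$ is a nonzero rational function of $(\delta_0,b)$. Fix $(\delta_0,b)$ at which none of them vanishes.

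\emph{Step 3: An algebraic curve.} Consider the points $(x,z)$ for which $(x,y(z))$ is regular and $t'(x,y(z))=t'(\delta_0)$. This algebraic set is smooth of dimension one at the rational point $(x_0,0)$, with local parameter $z$. Exactly one of its irreducible components over $\bar\bQ$, say $\Gamma$, contains that point. Being unique, $\Gamma$ is Galois invariant and thus defined over $\bQ$.

A rational function on $\Gamma$ is determined by its expansion in $z$. So $t$ is constant on $\Gamma$ by \eqref{eq:const}. As $\det\mC_i\ne0$, the entries of $G_i$ are linearly independent over $\bar\bQ$ as functions on $\Gamma$. Hence the determinant with rows $G_i(P_1),\dots,G_i(P_{L+1})$ is not identically zero on $\Gamma^{L+1}$.

The open subset of $\Gamma^{L+1}$ on which all $M$ determinants are nonzero is thus a nonempty, geometrically irreducible variety over $\bQ$. By the Lang--Weil estimate \cite{lw}, such a variety has an $\bF_p$-point modulo every sufficiently large prime $p$. For large $p$, regularity and the constancy of $t$ also survive reduction. Lemma~\ref{lem:match} completes the proof.
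\end{proof}

The theorem can be combined with the decoding of extra messages proposed in \cite{dbv}, and the remaining graph no longer has to be acyclic.

\begin{cor}\label{cor:extra}
Let $\cE_i\subseteq\cB_i$ with $|\cE_i|\le d$. Suppose that (C) holds for the demands $\cA_i\cup\cE_i$ and the interferers $\cB_i\setminus\cE_i$. Then PBNA achieves rate $\frac1{L+d+1}$ in $L+d+1$ transmissions over every sufficiently large prime field.
\end{cor}
\begin{proof}
A node $\cW_i$ with no remaining edge is the root of its own tree. Each $G_i$ now has at most $n=L+d+1$ entries. Repeat the previous proof with $y(z)$ of degree $n-1$, with $n$ points of $\Gamma$, and with determinants whose order is the length of $G_i$.
\end{proof}

If the remaining graph is a forest, then $\bK=\bQ$. The determinant constraints of \cite[Theorems III.1 and III.3]{dbv}, in any characteristic, then imply (C), because a linear relation over $\bQ$ can be scaled to remain nontrivial modulo any prime. So in large characteristic, those theorems are the forest cases of Theorem~\ref{thm:main} and Corollary~\ref{cor:extra}.

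Although (C) refers to an algebraic closure, linear algebra suffices to test it. The test also yields a code. This code lets intermediate nodes combine symbols across transmissions, so it is a vector linear code and not a PBNA scheme.

\begin{thm}\label{thm:alg}
There is a randomized algorithm, with running time polynomial in the size of $\cG$, that does the following with probability at least $\frac23$. It decides whether (C) holds. If so, it outputs a prime $p$ and a vector linear network code over $\bF_p$ of length $L+1$ and rate $\frac1{L+1}$.
\end{thm}
\begin{proof}
We use the standard identity test \cite{schwartz,im}. A nonzero integer polynomial computed by an arithmetic circuit of size $s$ remains nonzero with probability at least $0.99$ when it is evaluated at random integers modulo a random prime, all with $s^{O(1)}$ bits. Divisions are handled by carrying numerators and denominators separately.

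The $m_{ij}$ are computed by one pass through $\cG$ in topological order. Hence the $g_{ij}$, their derivatives and each Jacobian minor of $t$ have circuits of polynomial size. With high probability, Gaussian elimination on a random evaluation of the Jacobian finds $\rho$, $t'$ and $x$. Using \eqref{eq:lift} and arithmetic modulo $z^{L+1}$, each $\det\mC_i$ has a circuit of polynomial size in $(\delta_0,b)$. This circuit divides only by products of the values at $\delta_0$ of the nonzero $m_{ij}$, of the entries of $\theta$ and of $\det\mJ$.

Choose fresh random $(\delta_0,b)$ and $p$. Accept if these divisors and all $\det\mC_i$ are nonzero modulo $p$. By Step 2 above, this decides (C) with the required probability.

On acceptance, let each link carry one element of the ring $\bF_p[z]/(z^{L+1})$, that is, $L+1$ symbols. Use the $\xi$-part of $\delta(z)$ as the coding coefficients. Source $S_j$ sends $u_j(\delta(z))\zeta_j$, where $\zeta_j\in\bF_p$ is its message. Identity \eqref{eq:const} holds modulo $p$, since all denominators are units. After dividing by the unit $v_i(\delta(z))$, destination $D_i$ has
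\[
\sum_{j\in\cA_i}g_{ij}(\delta(z))\,\zeta_j+\sum_{j\in\cB_i}g_{ij}(\delta_0)\,\zeta_j .
\]
The second sum lies in $\bF_p$. Inverting $\mC_i$ recovers this sum and the $L$ demanded messages.
\end{proof}

The following family shows how large the improvement can be.

\begin{thm}\label{thm:example}
For all $L\ge1$ and $K\ge L+2$ there is a network satisfying (C) on which no code, linear or not, achieves a rate above $\frac1{L+1}$, and on which making $\cH$ acyclic requires $L+d+1\ge K$.
\end{thm}
\begin{proof}
All sources feed a link $e$. For $i\le K$, destination $D_i$ demands $\cA_i=\{i,\dots,i+L-1\}$, with indices modulo $K$. Its incoming link is fed by $e$ and by a private link from each source outside $\cA_i$. A second link $e'$ is fed by $S_1,\dots,S_{L+1}$. It alone feeds $D_{K+1}$ and $D_{K+2}$, which demand $\{1,\dots,L\}$ and $\{2,\dots,L+1\}$. The nonzero transfer functions are
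\[
m_{ij}=\begin{cases}
c_i\gamma_j,& i\le K,\ j\in\cA_i,\\
c_i\gamma_j+\pi_{ij},& i\le K,\ j\notin\cA_i,\\
c_i\gamma'_j,& i>K,\ j\le L+1.
\end{cases}
\]
Each of the monomials $c_i,\gamma_j,\gamma'_j,\pi_{ij}$ contains a coefficient that occurs in no other, so they are algebraically independent.

Let $\bE$ be the field generated over $\bQ$ by $\theta$ and the interfering transfer functions. It contains $t$ and all $u_j$ and $v_i$. Replacing the $\pi_{ij}$, $c_{K+1}$ and $c_{K+2}$ by the interfering transfer functions is an invertible change of variables. So $c_1,\dots,c_K$ and the $\gamma_j,\gamma'_j$ are algebraically independent over $\bE$. Up to nonzero factors in $\bE$, the demanded gains are $c_i\gamma_j$ at $D_i$ for $i\le K$, $\gamma'_j/\gamma'_{L+1}$ at $D_{K+1}$, and $\gamma'_j/\gamma'_1$ at $D_{K+2}$. At each destination they are algebraically independent over $\bE$, and hence over $\bar\bE\supseteq\bK$. This gives (C).

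The link $e'$ must convey $L+1$ messages, which bounds the rate. Finally, a forest on $S_1,\dots,S_K,\cW_1,\dots,\cW_K$ has fewer than $2K$ edges. Some $\cW_i$ therefore keeps at most one of its $K-L$ edges, and $d\ge K-L-1$.
\end{proof}

For $K=4$ and $L=2$, deleting $e'$ and its two destinations gives, up to relabeling, a network of the type in \cite[Theorem III.2]{dbv}, with a nonconstant cycle function. It still satisfies (C), so it achieves rate $\frac13$ in three transmissions. The impossibility asserted in that theorem thus needs the assignments to be generic: its proof treats the values $t(\xi^{(k)})$ as distinct.

\textbf{An Exact Condition:} Constraint (C) concerns one component of a generic level set of $t$. A scheme could also use special level sets, several components, values of $t$ that vary with time, or nonlinear encoders. The next definition turns out to account for all of these.

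Let $\kappa$ be a field with extensions $\bL_1,\dots,\bL_\mu$. Let $\xi_\ell$ be a regular assignment over $\bL_\ell$, and suppose that $t(\xi_\ell)=\tau$ for all $\ell$, with one $\tau\in\kappa^r$. We use this notion only for connected $\cH$, where $\theta$ cancels from every $g_{ij}$ and can be set to $1$. For $\cI\subseteq\{1,\dots,\mu\}$, let $\rk_i(\cI)$ be the dimension over $\kappa$ of the span of the $L+1$ elements
\[
\big(G_{ih}(\xi_\ell)\big)_{\ell\in\cI}\in\prod_{\ell\in\cI}\bL_\ell,\qquad h=0,\dots,L.
\]
We call $(\xi_\ell)$ a \emph{balanced family} if there are weights $\omega_\ell\ge0$ with
\begin{equation}\label{eq:bal}
\sum_{\ell=1}^\mu\omega_\ell=L+1,\qquad
\sum_{\ell\in\cI}\omega_\ell\le\rk_i(\cI)\quad\text{for all }i,\cI.
\end{equation}
Its characteristic is that of $\kappa$. The weights can be taken rational, since the system \eqref{eq:bal} has integer coefficients. For $\mu=L=1$, it says that no demanded gain lies in $\kappa$, which is the type of condition found in \cite{das10,meng,gul}.

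The converse uses standard entropy sumset inequalities \cite{ruzsa,tao}, which we prove in the form needed. Consider sequences of random vectors in $\bF_q^n$, where $q$ and $n$ may vary. By $o(n)$ we mean a quantity whose ratio to $n$ tends to zero along the sequence. Write $U\preceq V$ if, for independent copies of $U$ and $V$,
\[
I(U;U+V)=H(U+V)-H(V)=o(n).
\]

\begin{lem}\label{lem:entropy}
(a) If $U\preceq V$ and $Z$ is independent of $U$ and of $V$, then $H(Z+U)\le H(Z+V)+o(n)$. In particular, $H(U)\le H(V)+o(n)$, and $\preceq$ is transitive.

(b) If $U\preceq V$, then $\phi U\preceq\phi V$ for any linear maps $\phi$.

(c) Let $V\preceq V$. Then $-V\preceq V$. If also $U_1\preceq V$ and $U_2\preceq V$, then $U_1+U_2\preceq V$ for any joint law of $(U_1,U_2)$.
\end{lem}
\begin{proof}
For (a), take $U,V,Z$ independent. Then $H(Z+U)$ is at most
\[
H(Z+U+V)=H(Z+V)+I(U;Z+U+V),
\]
and the last term is at most $I(U;U+V)$. Part (b) is the data processing inequality.

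For (c), let $V_1,V_2,V_3$ be independent copies of $V$, independent of $(U_1,U_2)$. The first claim follows from
\begin{align*}
H(V_1-V_3)+H(V_2)&\le H(V_1-V_3,\,V_2+V_3)\\
&\le H(V_1+V_2)+H(V_2+V_3).
\end{align*}
For the second, $H(U_1+U_2+V_1)$ is at most
\begin{align*}
&H(U_1+U_2+V_1+V_2)\\
&\quad\le H(V_1+V_2)+I(U_1,U_2;\,U_1+V_1,U_2+V_2)\\
&\quad\le H(V_1+V_2)+\sum_{k=1}^2\big(H(U_k+V_k)-H(V)\big),
\end{align*}
which is $H(V)+o(n)$.
\end{proof}

Call a sequence of regular schemes \emph{good} if its error probabilities tend to zero and the lower limit of its rates is at least $\frac1{L+1}$. The fields and lengths may vary along the sequence.

\begin{thm}\label{thm:exact}
Suppose that $\cH$ is connected and that every source is demanded by some destination.

(a) For each prime $p$, the following are equivalent:
\begin{enumerate}
\item[(i)] there is a good sequence in characteristic $p$;
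\item[(ii)] PBNA achieves rates arbitrarily close to $\frac1{L+1}$ in characteristic $p$;
\item[(iii)] there is a balanced family of characteristic $p$.
\end{enumerate}

(b) If there is a balanced family of characteristic zero, then there is an $n$ such that, for every sufficiently large prime $p$, PBNA achieves rate exactly $\frac1{L+1}$ in $n$ transmissions over some finite field of characteristic $p$.

(c) Otherwise there is an $\varepsilon>0$ such that, in all sufficiently large characteristics, every regular scheme with error probability at most $\varepsilon$ has rate at most $\frac1{L+1}-\varepsilon$.
\end{thm}
\begin{proof}
Steps 1 and 2 turn a balanced family into PBNA schemes. Steps 3 to 5 turn a good sequence into a balanced family.

\emph{Step 1: Ranks on irreducible components.} Take a balanced family with rational weights. Let $F=\kappa$ in characteristic zero and $F=\bF_p$ in characteristic $p$. In both cases $\bar F/F$ is Galois. Following the monomial construction of \cite{cj}, let $\Phi_e\subseteq\kappa$ be the $F$-span of the monomials in $\tau$ of degree at most $e$. Fix $e$, and put $N=\dim_F\Phi_e$ and $N'=\dim_F\Phi_{e+1}$. Choose a basis $\beta=(\beta_1,\dots,\beta_{N'})$ of $\Phi_{e+1}$ whose first $N$ elements span $\Phi_e$.

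The domain $\Lambda_\ell=F[\xi_\ell,1/m(\xi_\ell)]\subseteq\bL_\ell$ contains $\tau$, and hence $\beta$. Let $Z_\ell$ be the algebraic set of $F$-algebra homomorphisms $\Lambda_\ell\to\bar F$. A point $P\in Z_\ell$ gives a regular assignment over $\bar F$ and the vector
\[
\varphi_i(P)=G_i(P)\otimes\beta(P)\in\bar F^{(L+1)N'}.
\]
As $\Lambda_\ell$ is a domain, $\mathrm{Gal}(\bar F/F)$ permutes the irreducible components of $Z_\ell$ transitively. Divide $\omega_\ell$ equally among them. For a set $\cC$ of components of the disjoint union of the $Z_\ell$, let $\omega(\cC)$ be its weight. Let $f_i(\cC)$ be the dimension of the span of the $\varphi_i(P)$ with $P$ on these components. We claim that
\begin{equation}\label{eq:rank}
f_i(\cC)\ge N'\omega(\cC)\qquad\text{for all }i,\cC.
\end{equation}

First let $\cC$ be Galois invariant, so that it consists of all components of the $Z_\ell$ with $\ell$ in some $\cI$. The space of linear relations among the entries of $\varphi_i$ on these $Z_\ell$ is Galois invariant, so it has a basis over $F$. By the Nullstellensatz, a relation over $F$ holds on $Z_\ell$ exactly when it holds in $\Lambda_\ell$. Thus $f_i(\cC)$ is the $F$-dimension of the span of the products $\beta_\nu G_{ih}$ in $\prod_{\ell\in\cI}\bL_\ell$. Since $\rk_i(\cI)$ of the $G_{ih}$ are independent over $\kappa$, this dimension is at least $N'\rk_i(\cI)$. So \eqref{eq:bal} gives \eqref{eq:rank} for this $\cC$.

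The function $f_i-N'\omega$ is submodular and Galois invariant. Its minimizers are closed under union, so its largest minimizer is Galois invariant. Its minimum is therefore nonnegative, which proves \eqref{eq:rank}.

\emph{Step 2: The code.} Choose an integer $a_0\ge1$ such that $n_C=a_0N'\omega(\{C\})$ is an integer for every component $C$. Put $n=\sum_Cn_C=a_0N'(L+1)$. Rado's theorem \cite{rado} states that one can pick linearly independent representatives from finitely many sets of vectors, provided that any $k$ of the sets together span at least $k$ dimensions. Fix $i$, and take $n_C$ copies of each set
\[
\{\varphi_i(P)\otimes\eta:\ P\in C,\ \eta\in\bar F^{a_0}\}.
\]
The sets with $C\in\cC$ span $a_0f_i(\cC)$ dimensions, so \eqref{eq:rank} is Rado's condition. We obtain pairs $(P_k,\eta_k)$, $1\le k\le n$, for which the $n\times n$ matrix with rows
\begin{equation}\label{eq:rows}
G_i(P_k)\otimes\beta(P_k)\otimes\eta_k
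\end{equation}
is invertible. This is a nonempty open condition on the irreducible variety $\prod_C(C\times\bar F^{a_0})^{n_C}$. Hence one choice of pairs works for all $i$.

Use $P_k$ in transmission $k$. Let row $k$ of $\mV_j$ be
\[
u_j(P_k)\,\big(\beta_1(P_k),\dots,\beta_N(P_k)\big)\otimes\eta_k .
\]
Group the columns of the matrix \eqref{eq:rows} into blocks $0,\dots,L$, according to the entry of $G_i$. After division by $v_i$, the demanded columns at $D_i$ are distinct columns of blocks $1,\dots,L$. Each interfering gain is $1$ or an entry of $\tau$, and multiplication by it maps $\Phi_e$ into $\Phi_{e+1}$. So all interference lies in the span of block $0$. Thus \eqref{eq:align} holds, with rate $N/((L+1)N')$.

In characteristic $p$, the code is defined over a finite field. Since $\dim\Phi_e\le(e+1)^r$, the ratio $N/N'$ is arbitrarily close to $1$ for suitable $e$. This proves (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate.

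In characteristic zero, $N=N'=1$ and we may take $\beta=1$. We have then found $n$ regular assignments with a common value of $t$, and vectors $\eta_k$, for which all matrices \eqref{eq:rows} are invertible. These conditions are polynomial equations and inequations over $\bZ$. Being solvable in characteristic zero, they are solvable over $\bar\bF_p$ for all but finitely many $p$. This proves (b).

\emph{Step 3: One input distribution.} Now take a good sequence. A regular assignment is a ring homomorphism from $\cR=\bZ[\xi,1/m]$ to a field. Given $n$ assignments, an element of $\cR$ acts on $\bF_q^n$ by multiplying coordinate $k$ by its value at $\xi^{(k)}$. The ring $\bZ[T]=\bZ[T_1,\dots,T_r]$ maps to $\cR$ by $T\mapsto t$, and acts through this map.

Let $\vx_j$ be the codeword of $S_j$ divided by $u_j$. After division by $v_i$, destination $D_i$ receives
\[
\vy_i=\vw_i+\sum_{j\in\cA_i}g_{ij}\vx_j,\qquad
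\vw_i=\sum_{j\in\cB_i}g_{ij}\vx_j .
\]
Every source is demanded, so Fano's inequality gives
\begin{gather*}
(1-o(1))nR\le H(\vx_j)\le nR,\\
H(\vy_i)-H(\vw_i)\ge(1-o(1))LnR.
\end{gather*}
Also $H(\vy_i)\le n$, and regularity gives $H(\vw_i)\ge H(\vx_j)$ for $j\in\cB_i$. It follows that $R\to\frac1{L+1}$ and $H(\vy_i)=n-o(n)$. Moreover, every $H(\vx_j)$ and every $H(\vw_i)$ equals $\frac n{L+1}+o(n)$.

For distinct $j,j'\in\cB_i$ we have $H(g_{ij}\vx_j+g_{ij'}\vx_{j'})\le H(\vw_i)$, and so
\begin{equation}\label{eq:pair}
g_{ij}\vx_j\preceq g_{ij'}\vx_{j'}.
\end{equation}
Applying \eqref{eq:pair} along the spanning tree gives $\vx_j\preceq\vx_{j'}$ for all $j\ne j'$. Since $K\ge2$, transitivity extends this to $j=j'$. Put $\vx=\vx_1$. Each non-tree edge shares its node $\cW_i$ with a tree edge, so \eqref{eq:pair} and Lemma~\ref{lem:entropy}(a),(b) give $t_\nu\vx\preceq\vx$ for all $\nu$.

By Lemma~\ref{lem:entropy}, the elements $f\in\cR$ with $f\vx\preceq\vx$ include $\pm1$ and are closed under sums. They are closed under products because $ff'\vx\preceq f\vx\preceq\vx$. The lemma also gives $\vw_i\preceq\vx$ and $g_{ij}\vx_j\preceq g_{ij}\vx$. We may therefore replace the $L+1$ independent terms of $\vy_i$ one at a time, by Lemma~\ref{lem:entropy}(a). With independent copies $\vx^{0},\dots,\vx^{L}$ of $\vx$, we obtain
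\begin{align}
&f\vx\preceq\vx\quad\text{for each fixed }f\in\bZ[T],\label{eq:T1}\\
&H\Big(\sum_{h=0}^LG_{ih}\vx^{h}\Big)\ge n-o(n)\quad\text{for all }i,\label{eq:T2}\\
&H(\vx)\le\frac n{L+1}+o(n).\label{eq:T3}
\end{align}
Call a sequence \emph{tight} if each term consists of $n$ regular assignments and a random vector $\vx$, and \eqref{eq:T1}--\eqref{eq:T3} hold. For any sets $Q$ of transmissions, \eqref{eq:T2} implies
\begin{equation}\label{eq:sub}
|Q|-o(n)\le H\Big(\Big(\sum_hG_{ih}\vx^{h}\Big)_Q\Big)\le(L+1)H(\vx_Q).
\end{equation}

\emph{Step 4: Restricting the values of $t$.} In a tight sequence, fix $f\in\bZ[T]$, and let $Q$ be the set of transmissions at which $f(t)=0$. Let $\vx'$ be an independent copy of $\vx$. The vector $\vx+f\vx'$ equals $\vx_Q$ on $Q$, and given $\vx$ it determines $\vx'_{Q^c}$. Hence
\[
H(\vx_Q)+H(\vx_{Q^c})\le H(\vx+f\vx')\le\frac n{L+1}+o(n).
\]
By \eqref{eq:sub} for $Q^c$, this gives $H(\vx_Q)\le\frac{|Q|}{L+1}+o(n)$. Suppose that $|Q|/n$ is bounded away from zero on a subsequence. Keeping only the transmissions in $Q$ on that subsequence then gives another tight sequence: \eqref{eq:T1} follows from Lemma~\ref{lem:entropy}(b), \eqref{eq:T2} follows from \eqref{eq:sub}, and \eqref{eq:T3} was just shown.

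To each tight sequence attach the ideal of all $f\in\bZ[T]$ such that $f(t)=0$ at every transmission of every term. Consider the tight sequences obtained from ours by passing to a subsequence and keeping nonempty subsets of the transmissions. Since $\bZ[T]$ is Noetherian, one of them has an ideal $\fa$ that is maximal among these ideals. We work with this sequence from now on. By the previous paragraph,
\begin{equation}\label{eq:rare}
\text{each }f\notin\fa\text{ vanishes at only }o(n)\text{ transmissions.}
\end{equation}
In particular, $\fa$ is prime. Let $\kappa$ be the fraction field of $\bZ[T]/\fa$, and let $\tau$ be the image of $T$. If all fields in the sequence have characteristic $p$, then $p\in\fa$, so $\kappa$ has characteristic $p$. If their characteristics tend to infinity, then $\fa$ contains no nonzero integer, so $\kappa$ has characteristic zero.

\emph{Step 5: The balanced family.} Form the Noetherian $\kappa$-algebra obtained from $\cR/\fa\cR$ by inverting the images of all $f\in\bZ[T]\setminus\fa$. Let $\fp_1,\dots,\fp_\mu$ be the preimages in $\cR$ of its minimal primes. The product of the minimal primes is nilpotent, and ideals of $\cR$ are finitely generated. So there are $f_0\in\bZ[T]\setminus\fa$ and an integer $k\ge1$ with
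\[
f_0(t)\,(\fp_1\cdots\fp_\mu)^k\subseteq\fa\cR.
\]
At a transmission where $f_0(t)\ne0$, the kernel of $\cR\to\bF_q$ is a prime ideal that contains $\fa\cR$ and not $f_0(t)$. It therefore contains some $\fp_\ell$, and we assign the transmission to one such $\ell$. By \eqref{eq:rare}, all but $o(n)$ transmissions are assigned; in particular $\mu\ge1$. Let $n_\ell$ of them be assigned to $\ell$. Along a subsequence, $(L+1)n_\ell/n$ tends to a limit $\omega_\ell$ for every $\ell$, and these limits sum to $L+1$.

The fraction field $\bL_\ell$ of $\cR/\fp_\ell$ extends $\kappa$. The image $\xi_\ell$ of $\xi$ in $\bL_\ell$ is regular and satisfies $t(\xi_\ell)=\tau$. It remains to check the inequalities in \eqref{eq:bal}.

Fix $i$ and $\cI$. Choose a set $J$ of $\rk_i(\cI)$ indices such that the $G_{ih'}$ with $h'\in J$ span all the $G_{ih}$ over $\kappa$ in $\prod_{\ell\in\cI}\bL_\ell$. Clearing denominators gives $f,f_{hh'}\in\bZ[T]$ with $f\notin\fa$ and
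\[
fG_{ih}\equiv\sum_{h'\in J}f_{hh'}G_{ih'}\pmod{\fp_\ell}
\]
for all $h$ and all $\ell\in\cI$. Let $Q$ be the set of transmissions that are assigned to members of $\cI$ and have $f(t)\ne0$. By \eqref{eq:rare}, $|Q|=\sum_{\ell\in\cI}n_\ell-o(n)$.

On $Q$, the vector $\sum_hG_{ih}\vx^{h}$ is a function of the $|J|$ vectors $\sum_hf_{hh'}\vx^{h}$, $h'\in J$. Each of these is $\preceq\vx$, by \eqref{eq:T1} and Lemma~\ref{lem:entropy}(c). By \eqref{eq:T3}, each therefore has entropy at most $\frac n{L+1}+o(n)$. Now \eqref{eq:sub} yields
\[
\sum_{\ell\in\cI}n_\ell\le\rk_i(\cI)\,\frac n{L+1}+o(n),
\]
and \eqref{eq:bal} follows in the limit.

This proves (i)$\Rightarrow$(iii). If the conclusion of (c) fails, there is a good sequence whose characteristics tend to infinity. Steps 3 to 5 then give a balanced family of characteristic zero. This proves (c).
\end{proof}

Thus, in the setting of Theorem~\ref{thm:exact}, nonlinear encoders are never needed to approach $\frac1{L+1}$. In large characteristic, unbounded symbol extensions are not needed either. The last result shows that the exact condition, unlike (C), is hard to check.

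\begin{thm}\label{thm:hard}
Consider networks with $L=1$, connected $\cH$ and every source demanded. It is NP-hard to distinguish those on which PBNA achieves rate $\frac12$ in two transmissions over every $\bF_q$ with $q\ge4$ from those that have no good sequence over any finite fields.
\end{thm}
\begin{proof}
We start from a version of the 3-SAT reduction of \cite{lehman}. Take a formula with three distinct variables in each clause. There is an input link $e_j$ for each literal $j$. For each variable, one link combines the inputs of its two literals. Each clause has a node that receives its three variable links and two more links, each fed by all six inputs of these variables. This node has three output links, one for each literal of the clause. Let $\sigma(i)$ be the literal of output $i$, and let $P_{ij}$ be the transfer function from $e_j$ to output $i$.

Over any field, the formula is satisfiable if and only if some assignment has
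\begin{equation}\label{eq:solve}
P_{ij}\ne0\iff j=\sigma(i)\qquad\text{for all }i,j.
\end{equation}
Indeed, given a satisfying truth assignment, let each variable link forward its true literal. The two extra links of a clause then supply its missing literals. Conversely, under \eqref{eq:solve}, the three-dimensional space of linear forms output by a clause lies in the span of its five incoming forms. So it meets the span of the three variable links nontrivially. These links use disjoint pairs of inputs, so one of them is a nonzero multiple of a literal of the clause. Declaring all such literals true is consistent and satisfies the formula.

We embed this network in a groupcast network. For each $j$, two sources $S_j$ and $S'_j$ feed $e_j$, with gains $\alpha_j$ and $\alpha'_j$. There is one further source $S_0$. Every source $S$ feeds a new link $e_0$, with gain $\gamma_S$. There are three kinds of destinations:
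\begin{itemize}
\item $E_j$ is fed by $e_j$ alone, and demands $S'_j$.
\item $D_S$ is fed by $e_0$ with gain $c_S$, and by a private link from $S$ with gain $\pi_S$. It demands $S$.
\item $D_i$ is fed by $e_0$ with gain $c_i$, and by output $i$. It demands $S'_{\sigma(i)}$. We absorb the gain from output $i$ to $D_i$ into the $P_{ij}$.
\end{itemize}
The destinations $D_S$ ensure that $\cH$ is connected and that every source is demanded. At $D_i$, the transfer functions from $S_0$, $S_j$ and $S'_j$ are
\[
c_i\gamma_{S_0},\qquad P_{ij}\alpha_j+c_i\gamma_{S_j},\qquad P_{ij}\alpha'_j+c_i\gamma_{S'_j}.
\]

Suppose that the formula is satisfiable and $q\ge4$. Pick distinct $\lambda,\lambda'\in\bF_q\setminus\{0,-1\}$. In both transmissions, use one solution of \eqref{eq:solve} with $P_{i\sigma(i)}=1$, and set $\alpha_j=\lambda$. Set all $\alpha'_j$ and $\pi_S$ to $\lambda$ in the first transmission and to $\lambda'$ in the second. Set the remaining new gains to $1$. Both assignments are regular. Every interfering transfer function takes the same value twice, and every demanded one changes. Repeating each source symbol therefore achieves rate $\frac12$.

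Conversely, suppose that a good sequence exists. Steps 3 to 5 above give a balanced family. Evaluate all gains in the ring $\prod_\ell\bL_\ell$, which contains $\kappa$ diagonally. Absorb the units $u$ into the $\alpha,\alpha',\gamma$, and the units $v^{-1}$ into the $P$ and $c$. Every interfering normalized gain is a nonzero element of $\kappa$. No demanded normalized gain lies in $\kappa$, by \eqref{eq:bal} with $\cI=\{1,\dots,\mu\}$.

At $E_j$, this shows that $\alpha_j$ is a unit and $\alpha'_j/\alpha_j\notin\kappa$. Any two sources both interfere at some $D_S$, so the $\gamma_S$ are units with ratios in $\kappa$. As $S_0$ interferes at $D_i$, it follows that $c_i\gamma_S\in\kappa$ for all $S$. The other gains at $D_i$ now show that $P_{ij}\alpha_j\in\kappa$ for all $j$, and that $P_{ij}\alpha'_j\in\kappa$ exactly when $j\ne\sigma(i)$. But
\[
P_{ij}\alpha'_j=(P_{ij}\alpha_j)(\alpha'_j/\alpha_j)
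\]
lies in $\kappa$ exactly when $P_{ij}\alpha_j=0$. Hence $P_{ij}$ is zero for $j\ne\sigma(i)$ and is a unit for $j=\sigma(i)$. Projecting to $\bL_1$ gives \eqref{eq:solve}, so the formula is satisfiable.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under the efficiently checkable constraint (C), cycles in the interference graph cost neither rate nor block length over large prime fields. For connected interference graphs with every source demanded, balanced families determine exactly when regular schemes approach rate $\frac1{L+1}$. This converse does not bound the capacity of the network, since codes that cancel interference inside the network are not regular. We have not obtained an exact condition for disconnected interference graphs, explicit values of $n$ and $\varepsilon$ in Theorem~\ref{thm:exact}, or a polynomial-time construction of the scalar assignments in Theorem~\ref{thm:main}.

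\end{document}
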